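# ON THE CONVERGENCE OF NEWTON-LIKE METHODS UNDER CENTER-HÖLDER CONDITIONS THAT HOLD ONLY IN THE MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a semilocal theorem for Newton-like methods in a Banach space when the Fréchet-derivative is Hölder continuous with exponent $\lambda$ and the approximate derivatives may be random. The usual center-Hölder bounds are required only along the step and only in conditional mean: of order $\kappa\ge1$ for the linear residual, and of order $\max\{\kappa,1+\lambda\}$ for the step length. The method then converges with probability at least $1-(\eta/\eta^*)^\kappa$, where $\eta$ bounds the first step and $\eta^*$ is the threshold of the deterministic majorizing sequence. For $\lambda>0$ and $\kappa\ge1+\lambda$ this bound is best possible under our hypotheses, for every admissible choice of the parameters. For $\lambda>0$ the order $1+\lambda$ cannot be lowered in general.

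**Keywords:** Newton-like method, Banach space, majorizing sequence, Hölder continuity, random approximation, supermartingale.

## 1. Introduction

Let $X,Y$ be Banach spaces, $D\subseteq X$ an open convex set, and $F:D\to Y$ a Fréchet-differentiable operator. We seek a solution $x^*$ of

$$F(x)=0 \tag{1}$$

by a Newton-like method

$$x_{n+1}=x_n+s_n,\qquad s_n=-A_n^{-1}F(x_n)\quad(n\ge0), \tag{2}$$

in which $A_n\in L(X,Y)$ approximates $F'(x_n)$. The classical theory is due to Dennis [8], Yamamoto [16], and Chen and Yamamoto [6], among others. Argyros [1, Theorem 2] treated $A_n=A(x_n)$, with $A_0$ invertible, under the conditions

$$\|A_0^{-1}F(x_0)\|\le\eta, \tag{3}$$
$$\|A_0^{-1}[F'(x)-F'(y)]\|\le K\|x-y\|^{\lambda}, \tag{4}$$
$$\|A_0^{-1}[F'(x)-A(x)]\|\le M\|x-x_0\|^{\lambda_2}+\mu, \tag{5}$$
$$\|A_0^{-1}[A(x)-A_0]\|\le L\|x-x_0\|^{\lambda_3}+\ell. \tag{6}$$

Put $m(t)=\mu+Mt^{\lambda_2}$, $b(t)=1-\ell-Lt^{\lambda_3}$ and $c=K/(1+\lambda)$. His theorem gives convergence under inequalities which ensure that the sequence

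$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{m(t_n)(t_{n+1}-t_n)+c\,(t_{n+1}-t_n)^{1+\lambda}}{b(t_{n+1})} \tag{7}$$

is well defined and bounded. Later papers weaken these inequalities or reduce the constants by restricting the domain [2], [3]. For Newton's method with a Hölder derivative see also [9]. These results impose operator-norm bounds such as (5) and (6) at every step.

An operator obtained by sampling need not obey such bounds. Moreover, a bound that fails with a fixed positive probability at each step is eventually violated. Randomized Newton methods have been analyzed through accuracy requirements holding with high probability at each step [4], [14], through moment assumptions on the iterates [5], and for particular sketching or updating schemes [12], [17]. We know of no theorem that retains the threshold of (7) when (5) and (6) hold only on average.

Let $\eta^*$ be the largest $\eta$ for which (7) stays below a given radius $R$. Compared with [1], our approach offers the following.

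(1) Conditions (5) and (6) are replaced by two conditional moment bounds on the step. The operators $A_n$ need not be close to $F'(x_n)$ or to $A_0$ in norm, and the step need not come from an invertible operator.

(2) The threshold $\eta^*$ is unchanged. With moments of order $\kappa\ge1$ for the linear residual and $\max\{\kappa,1+\lambda\}$ for the step, the whole infinite iteration fails with probability at most $(\eta/\eta^*)^\kappa$ (Theorem 2). For $K>0$, the convergence assertion and error bounds of [1, Theorem 2] are a special case.

(3) For $\lambda>0$, $\kappa\ge1+\lambda$ and $\eta\le\eta^*$, this is the exact worst-case probability for every admissible choice of the parameters (Theorem 3). For $\lambda>0$, step moments of any order below $1+\lambda$ give no comparable bound (Theorem 4).

The gain lies in the hypotheses. When (5) and (6) hold surely, we recover the criterion that (7) be bounded. Our optimality statements concern the weakened hypotheses, and we do not claim that $\eta^*$ is optimal under (3)–(6).

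Measuring a step by its linear residual comes from inexact Newton methods [7]. Bounding a failure probability by a supermartingale is a standard idea [10], [11], [15]. The new ingredient is a curvature estimate for the threshold of (7), given in Theorem 1. It shows that an occasional very long step does no more harm than its moment suggests.

## 2. Semilocal Convergence Analysis of Newton-like Methods

Throughout, the parameters are *admissible*: $K>0$, $M,L,\mu,\ell\ge0$, $\lambda,\lambda_2,\lambda_3\in[0,1]$, and $R>0$ is such that $b>0$ on $[0,R)$. We put $0^0=1$, and $U(x,R)$ denotes the open ball. Note that $m$ is non-decreasing and concave, and $b$ is non-increasing and convex.

We begin with the majorizing sequence. Set $z_0(t)=R-t$ and $\varphi_j=b\,z_j$. For $0\le t<R$, let $z_{j+1}(t)$ be the root $z\in(0,R-t)$ of

$$m(t)z+cz^{1+\lambda}=\varphi_j(t+z), \tag{8}$$

and put $z_{j+1}(R)=0$.

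**Theorem 1.** *The functions $z_j$ are well defined, continuous on $[0,R]$ and smooth on $(0,R)$. Moreover:*

(a) *They decrease to a limit $z_\infty$. If $0\le t<R$ and $d>0$, the recursion in (7), started from $t_0=t$, $t_1=t+d$, stays below $R$ if and only if $d\le z_\infty(t)$. In particular, $\eta^*=z_\infty(0)$.*

(b) *On $(0,R)$ the function $p_j=-\varphi_j'$ is positive and satisfies*

$$p_j'\le\lambda\,p_j\,(c/\varphi_j)^{1/(1+\lambda)}. \tag{9}$$

**Proof.** We prove regularity and (b) by induction, together with the following assertion for $0<t<R$ and $v>0$:

$$m(t)v+cv^{1+\lambda}\ge\varphi_j(t)\quad\Longrightarrow\quad p_j(t)\ge b(t)-m(t)-cv^\lambda. \tag{10}$$

For $j=0$ we have $p_0=b-b'(R-t)\ge b>0$ and $p_0'=2b'-b''(R-t)\le0$. Thus all the assertions hold.

Assume them for $j$. Since $\varphi_j$ decreases strictly to $\varphi_j(R)=0$, equation (8) has exactly one root. The root is continuous in $t$, and smooth on $(0,R)$ by the implicit function theorem.

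Fix $t\in(0,R)$, write $z=z_{j+1}(t)$, and evaluate $m,b$ and their derivatives at $t$. Set

$$e=cz^\lambda,\quad P=p_j(t+z),\quad Q=m+(1+\lambda)e,\quad S=Q+P,$$
$$B=-b'z\ge0,\quad C=m'z\ge0,\quad b_0=m+e+P.$$

Differentiation of (8) gives

$$y:=-z_{j+1}'=\frac{P+C}{S}>0,\qquad p_{j+1}=B+by>0. \tag{11}$$

Apply (10) at the point $t+z$ with $v=z$. Its premise holds by (8), since $m(t+z)\ge m$. We also have $b(t+z)\ge b-B$ and $m(t+z)\le m+C$. Hence

$$b\le b_0+B+C. \tag{12}$$

*Proof of (10) for $j+1$.* Let $v$ satisfy the premise, and put $w=(m+cv^\lambda)/b$, so that $z/v\le w$. We must show $p_{j+1}\ge b(1-w)$. This is clear if $w\ge1$, so let $w<1$.

We have $cv^\lambda\ge ew^{-\lambda}$, and $1+\lambda\le w^{-\lambda}+\lambda w$ by the arithmetic–geometric mean inequality. Therefore

$$Q\le m+cv^\lambda+\lambda ew=w(b+\lambda e).$$

By (12), $S+B+C\ge b+\lambda e$. Since $(Q-C)/S\le1$, it follows that

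$$1-y=\frac{Q-C}{S}\le\frac{Q+B}{S+B+C}\le w+\frac Bb.$$

By (11), this is the required inequality.

*Proof of (9) for $j+1$.* Put

$$\sigma=\Big(\frac e{m+e}\Big)^{1/(1+\lambda)}\le1,\qquad \omega=\Big(\frac eb\Big)^{1/(1+\lambda)}.$$

By (8), the induction hypothesis reads $zp_j'(t+z)\le\lambda\sigma P$. We have to prove $zp_{j+1}'\le\lambda\omega p_{j+1}$. Differentiating (11), we obtain

$$Sy'=p_j'(t+z)(1-y)^2+m''z-2m'y+\lambda(1+\lambda)\frac{e}{z}\,y^2,$$
$$p_{j+1}'=-b''z+2b'y+by'.$$

The arithmetic–geometric mean inequality gives $Q=(m+e)+\lambda e\ge(1+\lambda)e/\sigma$. Let $y_0=P/S$, so that $1-y_0=Q/S$ and $y=y_0+C/S$. Using $m''\le0$, we get in turn

$$\begin{aligned}
zy'&\le\lambda\sigma\big[y_0(1-y)^2+(1-y_0)y^2\big]-2yC/S\\
&=\lambda\sigma\big[y_0(1-y_0)+(C/S)^2\big]-2yC/S\\
&\le y_0\,(\lambda\Sigma-2C/S),\qquad\text{where }\Sigma=\sigma Q/S.
\end{aligned}$$

Since $b''\ge0$ and $y\ge y_0$, this yields

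$$zp_{j+1}'\le y_0\,\big(\lambda b\Sigma-2B-2bC/S\big).$$

As $\lambda\le1$ and $by_0\le p_{j+1}$, it remains to show

$$b\Sigma\le b\omega+2B+2bC/S. \tag{13}$$

By Bernoulli's inequality and $Q\le(1+\lambda)(m+e)$,

$$(S/Q)^{1+\lambda}\ge1+(1+\lambda)P/Q\ge b_0/(m+e).$$

Thus $\Sigma^{1+\lambda}\le e/b_0$. If $b\le b_0$, then $\Sigma\le\omega$ and (13) holds.

If $b>b_0$, then $\omega\ge\Sigma(b_0/b)^{1/(1+\lambda)}\ge\Sigma b_0/b$. Hence (12) gives

$$b\Sigma-b\omega\le\Sigma(b-b_0)\le\Sigma(B+C).$$

Now $\Sigma\le1$, and $\Sigma\le Q/S\le2b/S$ because $Q\le2b_0<2b$. This proves (13) and closes the induction.

Finally, (8) shows that $d\le z_{j+1}(t)$ if and only if $t_1<R$ and $t_2-t_1\le z_j(t_1)$. By induction, $d\le z_j(t)$ if and only if $t_1,\dots,t_j<R$ and $t_{j+1}\le R$. Assertion (a) follows. ■

We use (9) through the next result, which describes the effect of a step of arbitrary length.

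**Proposition 1.** *Let $0\le t<R$ and $z=z_{j+1}(t)$. There is $\alpha\in[0,1)$, depending continuously on $t$, with the following property. If $\xi,\zeta\ge0$ and*

$$\Lambda:=\alpha\xi+(1-\alpha)\zeta^{1+\lambda}\le1,$$

*then $t+\zeta z<R$ and*

$$m(t)z\,\xi+c(\zeta z)^{1+\lambda}\le\Lambda\,\varphi_j(t+\zeta z). \tag{14}$$

*Moreover, if $\kappa\ge1$ and $\nu=\max\{\kappa,1+\lambda\}$, there is $\beta\in[0,1)$, continuous in $t$, such that for all $\xi,\zeta\ge0$*

$$\min\{1,\Lambda\}^\kappa\le\beta\xi^\kappa+(1-\beta)\zeta^\nu. \tag{15}$$

**Proof.** Let $\bar v\in[z,R-t)$ solve $c\bar v^{1+\lambda}=\varphi_j(t+\bar v)$. For $0<v\le\bar v$ we have $\varphi_j(t+v)\ge cv^{1+\lambda}$, so (9) gives $p_j'(t+v)\le\lambda p_j(t+v)/v$. Thus $v^{-\lambda}p_j(t+v)$ is non-increasing on $(0,\bar v]$.

Put $\pi=zp_j(t+z)/(1+\lambda)$ and $H=\varphi_j(t+z)+\pi$. Integrating $p_j$ from $t+z$, in either direction, we find

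$$\varphi_j(t+\zeta z)\ge H-\pi\zeta^{1+\lambda}\qquad(0\le\zeta z\le\bar v). \tag{16}$$

Set $\alpha=m(t)z/H$. By (8), $(1-\alpha)H=cz^{1+\lambda}+\pi$. At $\zeta=\bar v/z$, inequality (16) says that $(1-\alpha)(\bar v/z)^{1+\lambda}\ge1$. Hence $\Lambda\le1$ implies $\zeta z\le\bar v<R-t$. The left side of (14) then equals

$$H\Lambda-\pi\zeta^{1+\lambda}\le\Lambda\,(H-\pi\zeta^{1+\lambda}),$$

and (16) gives (14).

Next choose $\beta$ so that $\beta$ and $1-\beta$ are proportional to $\alpha/\kappa$ and $(1-\alpha)(1+\lambda)/\nu$. By concavity,

$$\xi\le1+\frac{\xi^\kappa-1}{\kappa},\qquad \zeta^{1+\lambda}\le1+\frac{(1+\lambda)(\zeta^\nu-1)}{\nu}.$$

So $\beta\xi^\kappa+(1-\beta)\zeta^\nu=1$ implies $\Lambda\le1$.

Write the right side of (15) as $\theta^\kappa$. The cases $\theta=0$ and $\theta\ge1$ are clear. For $0<\theta<1$, apply the last implication to the pair $(\xi/\theta,\ \zeta/\theta^{\kappa/\nu})$. Since $\kappa(1+\lambda)/\nu\ge1$, we obtain $\Lambda/\theta\le1$. ■

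The number $\eta^*$ can be computed from (7). It also has explicit lower bounds, which restate the criteria of [1] and [16].

**Proposition 2.** (a) *If $0<q<1$, $\eta_0>0$, $T=\eta_0/(1-q)\le R$ and $m(T)+c\eta_0^\lambda\le q\,b(T)$, then $\eta^*\ge\eta_0$.*

(b) *Let $\lambda=\lambda_2=\lambda_3=1$, $\gamma=1-\ell-\mu>0$, $\Gamma=\max\{K,L+M\}$ and $R=\gamma/\Gamma$. Then $\eta^*\ge\gamma^2/(2\Gamma)$.*

**Proof.** For (a), start (7) from $\eta=\eta_0$. Induction gives $t_{n+1}-t_n\le q^n\eta_0$ and $t_n<T$.

For (b), let $f(t)=(\gamma-\Gamma t)^2/(2\Gamma)$ and $d=f(t)/b(t)$ for $t<R$. Since $b(t)\ge\gamma-\Gamma t$, we have $t+d<R$. Also

$$f(t+d)=\big(\mu+(\Gamma-L)t\big)d+\tfrac12\Gamma d^2\ge m(t)d+cd^2.$$

If $\eta\le f(0)$, induction therefore gives $t_n<R$ and $b(t_n)(t_{n+1}-t_n)\le f(t_n)$ for all $n$. ■

We now let the steps be random. Fix $x_0$, an invertible $A_0\in L(X,Y)$, a number $\eta>0$, and a filtration $(\mathcal F_n)$. Let $x_{n+1}=x_n+s_n$, where $s_n$ is any strongly $\mathcal F_{n+1}$-measurable vector. Define

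$$\tau_n=\sum_{k<n}\|s_k\|,\qquad \rho_n=\|A_0^{-1}F(x_n)\|,\qquad \varepsilon_n=\|A_0^{-1}[F(x_n)+F'(x_n)s_n]\|,$$
$$\delta_0=\eta,\qquad \delta_n=\rho_n/b(\tau_n)\quad(n\ge1).$$

The iteration is stopped as soon as $\tau_n\ge R$. For a random variable $W\ge0$ we write $|W|_{n,\kappa}=(\mathbf E[W^\kappa\mid\mathcal F_n])^{1/\kappa}$.

The following is our main result.

**Theorem 2.** *Let $\overline U(x_0,R)\subseteq D$, let (4) hold on this ball, and suppose $\eta^*>0$. Let $1\le\kappa<\infty$ and $\nu=\max\{\kappa,1+\lambda\}$. Assume that for every $n\ge0$, almost surely on $\{\tau_n<R\}$,*

$$\big|\,\|s_n\|\,\big|_{n,\nu}\le\delta_n, \tag{17}$$
$$|\varepsilon_n|_{n,\kappa}\le m(\tau_n)\,\delta_n. \tag{18}$$

*Then there is an event $G$ with*

$$\mathbf P(G)\ge1-(\eta/\eta^*)^\kappa \tag{19}$$

*on which $\{x_n\}$ is never stopped, remains in $U(x_0,R)$, and converges to a solution $x^*\in\overline U(x_0,R)$ of (1).*

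*If also $\lambda>0$ and $m(R)<b(R)$, then almost surely on $G$*

$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le m(R)/b(R). \tag{20}$$

*Finally, suppose that $\eta\le\eta^*$ and that $\|s_n\|\le\delta_n$ and $\varepsilon_n\le m(\tau_n)\delta_n$ hold surely. Then the iteration always converges to a solution $x^*$, and with $t^*=\lim t_n$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x_n-x^*\|\le t^*-t_n. \tag{21}$$

**Proof.** If $\tau_{n+1}<R$, the segment $[x_n,x_{n+1}]$ lies in the ball, and (4) gives

$$\rho_{n+1}\le\varepsilon_n+c\|s_n\|^{1+\lambda}. \tag{22}$$

Fix $N\ge1$. For $0\le n\le N$ put

$$V_n=\min\{1,\ \delta_n/z_{N-n}(\tau_n)\}$$

if $\tau_n<R$ and $V_k<1$ for all $k<n$. Otherwise put $V_n=1$. We claim that $V_n^\kappa$ is a supermartingale.

If $V_n=1$, then $V_{n+1}=1$. Suppose $V_n<1$ and $n<N$. Apply Proposition 1 with $t=\tau_n$, $j=N-n-1$ and

$$\zeta=\frac{\|s_n\|}{z},\qquad \xi=\frac{\varepsilon_n}{m(t)z}.$$

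If $m(t)=0$, then $\varepsilon_n=0$ almost surely, and we take $\xi=0$. When $\Lambda<1$, (14) and (22) give $\tau_{n+1}<R$ and $\rho_{n+1}\le\Lambda\varphi_j(\tau_{n+1})$. In every case, therefore, $V_{n+1}\le\min\{1,\Lambda\}$.

The number $\beta$ is $\mathcal F_n$-measurable and $V_n=\delta_n/z$. So (15), (17) and (18) yield

$$\mathbf E[V_{n+1}^\kappa\mid\mathcal F_n]\le\beta V_n^\kappa+(1-\beta)V_n^\nu\le V_n^\kappa.$$

This proves the claim, and hence

$$\mathbf P(V_N=1)\le(\eta/z_N(0))^\kappa\le(\eta/\eta^*)^\kappa.$$

Let $G$ be the event that $\tau_n<R$ and $\delta_n\le z_\infty(\tau_n)$ for all $n$. Outside $G$, one of these conditions fails at some index. Since $z_j\downarrow z_\infty$, the process with horizon $N$ then ends at $V_N=1$ for all large $N$. Fatou's lemma gives (19).

On $G$ we have $\tau_n\uparrow\tau\le R$. Hence $x_n$ converges to some $x^*\in\overline U(x_0,R)$, and $\rho_n\to\rho:=\|A_0^{-1}F(x^*)\|$. To show $\rho=0$, put

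$$g_n=\frac{m(\tau_n)+c\delta_n^\lambda}{b(\tau_n)}\qquad(n\ge1),$$

and set $\rho_n=0$ once the iteration is stopped. Since $\kappa\ge1$ and $\nu\ge1+\lambda$, (17), (18) and (22) give $\mathbf E\rho_1<\infty$ and $\mathbf E[\rho_{n+1}\mid\mathcal F_n]\le g_n\rho_n$ on $\{\tau_n<R\}$. Thus $\rho_n/\prod_{k=1}^{n-1}(g_k+2^{-k})$ is a non-negative supermartingale, and it is almost surely bounded. After removing a null set from $G$, we have

$$\rho_n=O\Big(\prod_{k=1}^{n-1}(g_k+2^{-k})\Big)\quad\text{on }G. \tag{23}$$

If $\tau=R$, then $\rho_n\le\varphi_0(\tau_n)\to0$.

Suppose $\tau<R$ and $\rho>0$. Then $\delta_n\to\delta:=\rho/b(\tau)>0$. Each $z_j$ is continuous, so $\delta\le z_\infty(\tau)$. By Theorem 1(a), the recursion in (7) started from $\tau$, $\tau+\delta$ is bounded. This forces $m(\tau)+c\delta^\lambda<b(\tau)$, since otherwise its increments would never decrease. Hence $\lim g_n<1$, and (23) gives $\rho=0$, a contradiction. Therefore $F(x^*)=0$.

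Under the additional hypotheses of (20), $g_n\to m(\tau)/b(\tau)\le m(R)/b(R)<1$ on $G$. By (17), Markov's inequality and the Borel–Cantelli lemma, $\|s_n\|\le n^2\delta_n$ for all large $n$, almost surely on $G$. Now (23) and $\|x_n-x^*\|\le\sum_{k\ge n}\|s_k\|$ imply (20).

If the bounds hold surely, (22) and induction give $\tau_n\le t_n<R$ and $\delta_n\le t_{n+1}-t_n$. Hence $\rho_n\to0$, and (21) follows. ■

**Remark 1.** Assume (3)–(6) and let $A_n=A(x_n)$. We have $\|s_0\|\le\eta$. Since $\|x_n-x_0\|\le\tau_n$, the Banach lemma gives $\|s_n\|\le\delta_n$ for $n\ge1$. Furthermore,

$$F(x_n)+F'(x_n)s_n=(F'(x_n)-A_n)s_n,$$

so $\varepsilon_n\le m(\tau_n)\delta_n$. Taking $R=t^*$ in the last part of Theorem 2, we recover the convergence assertion and error bounds of [1, Theorem 2] for $K>0$. The same holds for any other criterion ensuring that (7) is well defined and bounded.

Uniqueness does not follow from (17) and (18), which concern only the steps taken. Under (5) and (6), however, $\|A_0^{-1}F'(x)-I\|\le1-b(r)+m(r)$ on $\overline U(x_0,r)$. So $F$ is injective on that ball whenever $m(r)<b(r)$.

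**Remark 2.** Keep the first step deterministic, with (3) and with (5) at $x_0$. For $n\ge1$, let $A_n$ be random invertible operators such that

$$\big|\,\|A_0^{-1}(F'(x_n)-A_n)\|\,\big|_{n,\kappa_1}\le m(\|x_n-x_0\|),\qquad \big|\,\|A_n^{-1}A_0\|\,\big|_{n,\kappa_2}\le\frac1{b(\|x_n-x_0\|)}.$$

If $1/\kappa=1/\kappa_1+1/\kappa_2\le1$ and $\kappa_2\ge1+\lambda$, Hölder's inequality gives (17) and (18). In particular, if (6) holds surely and (5) holds only in conditional expectation, the method fails with probability at most $\eta/\eta^*$.

In the setting of Proposition 2(b), the failure probability in Theorem 2 is at most $h^\kappa$. Here $h=2\Gamma\eta/(1-\ell-\mu)^2$ is the quantity in the Dennis–Yamamoto condition $h\le1$.

**Remark 3.** The proof can be started at any index $n$, and $R$ can be replaced by any smaller radius. This gives an a posteriori estimate. On $\{\tau_n<R,\ z_\infty(\tau_n)>0\}$, with conditional probability at least $1-(\delta_n/z_\infty(\tau_n))^\kappa$, the iteration converges to a solution satisfying $\|x_n-x^*\|\le R-\tau_n$.

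To show that Theorem 2 is sharp, we give each possible step its own coordinate. This device is familiar from complexity lower bounds [13].

**Construction.** Let $\lambda>0$, and take a finite tree with root $o$. Each node $i\ne o$ has a parent $i^-$ and a label $(v_i,e_i,c_i)$, with $v_i>0$, $e_i\ge0$ and $c_i\in\{0,c\}$. Put $r_o=\eta$ and $r_i=e_i+c_iv_i^{1+\lambda}$.

Let $X=Y$ be the $\ell_1$-space with basis $(u_i)$ indexed by the nodes. Take $x_0=0$, $A_0=I$ and

$$F(x)=\eta u_o+\sum_{i\ne o}\Big[\frac{x^{(i)}}{v_i}\big(e_iu_i-r_{i^-}u_{i^-}\big)+c_i\,(x^{(i)})_+^{1+\lambda}\,u_i\Big], \tag{24}$$

where $x^{(i)}$ are the coordinates of $x$. The norm of an operator on $\ell_1$ is the largest norm of a column, so (4) holds. Condition (3) holds as well.

Associate with node $i$ the point $\sum v_ku_k$, summed over the non-root nodes on the path from $o$ to $i$. The norm of this point is the length of the path. The value of $F$ there is $r_iu_i$, by telescoping. The step from $i^-$ to $i$ has length $v_i$ and linear residual $e_i$. Since it is nonzero, it has the form (2) for a suitable invertible matrix whenever $r_{i^-}>0$.

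A node with $r_i=0$ is a solution, and there we put all later steps equal to zero.

**Theorem 3.** *Let the parameters be admissible, with $\lambda>0$, and let $\kappa\ge1+\lambda$.*

(a) *If $0<\eta\le\eta^*$ and $0<\theta<(\eta/\eta^*)^\kappa$, there is a finite-dimensional problem satisfying the hypotheses of Theorem 2 whose iterates leave $U(x_0,R)$ with probability $\theta$.*

(b) *If $\eta>\eta^*$, there is a finite-dimensional problem satisfying (4) for which the bounds in (17) and (18) hold surely and the iterates leave $U(x_0,R)$ surely.*

**Proof.** Let $\hat\eta>\eta^*$. By Theorem 1, the sequence $\hat t_n$ obtained from (7) with $\hat t_1=\hat\eta$ reaches or exceeds $R$ after finitely many steps. Up to that step, attach to the root a chain of nodes with labels

$$(\hat d_n,\ m(\hat t_n)\hat d_n,\ c),\qquad \hat d_n=\hat t_{n+1}-\hat t_n\quad(n=0,1,\dots).$$

Along this chain, for $n\ge1$, we have $\tau_n=\hat t_n$ and $\delta_n=\hat d_n$. So (17) and (18) hold there surely, with equality. Taking $\hat\eta=\eta$ proves (b).

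For (a), choose $\hat\eta>\eta^*$ with $\theta\hat\eta^\kappa<\eta^\kappa$. Give the root a second child with label $(v,0,0)$, where $0<v<R$ and

$$\theta\hat\eta^\kappa+(1-\theta)v^\kappa\le\eta^\kappa.$$

The first step enters the chain with probability $\theta$, and otherwise goes to this second child, which is a solution. The displayed inequality is (17) for $n=0$. Condition (18) holds for $n=0$ because $\theta(m(0)\hat\eta)^\kappa\le(m(0)\eta)^\kappa$. ■

**Theorem 4.** *Let $0<\lambda\le1$, $0<\nu<1+\lambda$ and $0<\epsilon<1$. There are admissible parameters and a finite-dimensional problem satisfying (4) with the following properties: $\eta\le\epsilon\eta^*$; the bound in (18) holds surely; (17) holds with the order $\nu$; and the iterates leave $U(x_0,R)$ with probability at least $1-\epsilon$.*

**Proof.** For $0<\gamma<1$ take

$$M=L=\ell=0,\quad \mu=1-\gamma,\quad c=\gamma,\quad R=\frac1{2\gamma(1-2^{-\lambda})},\quad \eta=\frac\epsilon2.$$

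Proposition 2(a), with $q=1-\gamma+\gamma2^{-\lambda}$, gives $\eta^*\ge1/2$. Put $J=\gamma^{-1/(1+\lambda)}$.

We build a path of nodes $0,1,\dots,n_0$, starting at the root, with residuals $\mu^n\eta$. For $n<n_0$, node $n$ has two children:

- node $n+1$, with label $(\mu^n\eta/2,\ \mu^{n+1}\eta,\ 0)$;
- a node with label $(J,0,c)$, chosen with probability $\theta_n=(1-2^{-\nu})(\mu^n\eta/J)^\nu$.

Node $n_0$ has a single child with label $(\mu^{n_0}\eta,0,0)$. The whole path has length at most $\eta/\gamma<R$.

A node with label $(J,0,c)$ has residual $1$. It is followed by nodes with label $(1,\mu,c)$, which again have residual $1$, until the ball is left.

At node $n<n_0$ we have $\theta_nJ^\nu+(\mu^n\eta/2)^\nu=(\mu^n\eta)^\nu$, so (17) holds. At the other nodes (17) is immediate, and $\varepsilon_n\le\mu\delta_n$ holds everywhere.

The probability of remaining in the ball is at most $\exp(-\sum_{n<n_0}\theta_n)$. Since $1-\mu^\nu\le2\gamma$,

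$$\sum_{n\ge0}\theta_n\ge\tfrac12(1-2^{-\nu})\,\eta^\nu\,\gamma^{\nu/(1+\lambda)-1}.$$

The right side tends to infinity as $\gamma\to0$. It suffices to choose $\gamma$ small and then $n_0$ large. ■

In the following example, Theorem 2 applies although the operator-norm criterion fails for every sample size.

**Example 1.** Let $X=Y=C[0,1]$, $x_0=0$, $R=1$, $f\in X\setminus\{0\}$ and

$$F(x)(r)=x(r)-f(r)-\int_0^1k(r,t)\,\phi(x(t))\,dt,$$
$$k(r,t)=\frac{2+\sin rt}{6},\qquad \phi(u)=u+\frac{u_+^{3/2}}{15}.$$

Write $F'(x_n)=I-T$. At each step draw $J$ fresh independent uniform points $\vartheta_i\in[0,1]$. Use the step $s_n=-(I-T_J)^{-1}F(x_n)$, where

$$T_Jv=\frac1J\sum_{i=1}^Jk(\cdot,\vartheta_i)\,\phi'(x_n(\vartheta_i))\,v(\vartheta_i).$$

On the unit ball we have $1/3\le k\phi'\le0.55$.

Take $v$ of norm one, equal to $1$ at the sample points and to $-1$ off a set of small measure. Then $(T_J-T)v$ is bounded below by a number arbitrarily close to $2/3$. The operator $(I-T_J)^{-1}$ is positive and maps the constant $1$ to a function that is at least $3/2$. Hence

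$$\|(I-T_J)^{-1}(T_J-T)\|\ge1$$

for every $J$ and every sample. Conditions (5) and (6) would bound this norm by $m/b$, whatever the reference operator. So they cannot hold with a bounded sequence (7).

To apply Theorem 2, use the identity as the reference operator $A_0$, and take

$$\lambda=\tfrac12,\quad K=0.05,\quad M=L=0,\quad \ell=0.55,\quad \eta=\|f\|/0.45.$$

Condition (17) holds surely. Let $\bar s=-(I-T)^{-1}F(x_n)$ and $g=(T_J-T)\bar s$. The vector $\bar s$ is $\mathcal F_n$-measurable and $\|\bar s\|\le\delta_n$. From $\|g\|\le|g(0)|+\int_0^1|g'|$ and the variance of a sample mean, we get

$$\big|\,\|g\|\,\big|_{n,2}\le\big(\tfrac13+\tfrac16\big)(1.1)\,\delta_n/\sqrt J.$$

Since $(I-T_J)(s_n-\bar s)=g$, we have

$$\varepsilon_n=\|(I-T)(s_n-\bar s)\|\le(1.55/0.45)\|g\|.$$

For $J=400$, condition (18) therefore holds with $\kappa=2$ and $\mu=0.095$. Proposition 2(a), with $q=0.3$, gives $\eta^*\ge0.7$.

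Thus, with $400$ points per step, the method converges with probability at least $1-(\|f\|/0.315)^2$. This exceeds $0.99$ when $\|f\|\le0.03$.

## 3. Local Analysis of Newton-like Methods

The local theorem [1, Theorem 5] also has a version in the mean, with the same radius. It is simpler, because the random operator acts only on vectors known before the step.

**Theorem 5.** *Let $F(x^*)=0$, let $A_*\in L(X,Y)$ be invertible, and let (4) hold on $U(x^*,R)\subseteq D$ with $A_*$ in place of $A_0$. Suppose that*

$$g(r):=\frac{m(r)+cr^\lambda}{b(r)}<1\qquad(0\le r<R).$$

*Let $x_{n+1}=x_n-H_nF(x_n)$, where the $H_n\in L(Y,X)$ are random and $\mathcal F_{n+1}$-measurable. Put $r_n=\|x_n-x^*\|$ and let $\kappa\ge1$. Assume that on $\{r_n<R\}$, for all $\mathcal F_n$-measurable vectors $v$,*

$$\big|\,\|(I-H_nF'(x_n))v\|\,\big|_{n,\kappa}\le\frac{m(r_n)}{b(r_n)}\|v\|,\qquad \big|\,\|H_nA_*v\|\,\big|_{n,\kappa}\le\frac{\|v\|}{b(r_n)}.$$

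*If $r_0<R$, then with probability at least $1-(r_0/R)^\kappa$ the iterates remain in $U(x^*,R)$ and converge to $x^*$.*

**Proof.** We have

$$x_{n+1}-x^*=(I-H_nF'(x_n))(x_n-x^*)+H_nA_*w_n,$$

where $w_n=A_*^{-1}[F'(x_n)(x_n-x^*)-F(x_n)]$. By (4), $\|w_n\|\le cr_n^{1+\lambda}$. Minkowski's inequality gives $|r_{n+1}|_{n,\kappa}\le g(r_n)r_n$.

Hence $r_n^\kappa$, stopped on leaving the ball, is a non-negative supermartingale. Ville's maximal inequality [15] yields $\mathbf P(\sup_nr_n\ge R)\le(r_0/R)^\kappa$.

On the complementary event, $\sup_ng(r_n)<1$. As in (23), $r_n=O\big(\prod_{k<n}(g(r_k)+2^{-k})\big)$ almost surely on this event, so $r_n\to0$. ■
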